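# Worst-Case Analysis of LPT on Uniform Processors with a Small Number of Task Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known worst-case instances for the longest processing time (LPT) algorithm on $m\le 5$ uniform processors use $m$ different task sizes. We ask for the worst-case ratio when the number of different sizes is bounded, while the number of tasks, the number of processors and the speeds are arbitrary. We determine it for up to five sizes. It is $4/3$ for two sizes, $\sqrt2$ for three, and explicit algebraic numbers close to $1.4678$ and $1.4961$ for four and five. With six sizes it is at least $1.51$. Hence six is the least number of task sizes for which the ratio of LPT can exceed $3/2$.

**Keywords:** Scheduling, LPT Algorithm, Uniform Processors, Task Sizes

## 1 Introduction

We study the problem $Q||C_{\max}$ under one extra restriction.

- **Uniform processors:** A task of size $z>0$ takes time $z/s(p)$ on a processor $p$ of speed $s(p)$.
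- **Independent tasks:** The tasks are given in advance, and each runs without interruption on one processor.
- **Makespan:** The objective is the time at which the last task finishes.
- **Few sizes:** The task sizes take at most $d$ different values.

The LPT algorithm works as follows.

1. Sort the tasks by non-increasing size.
2. In this order, append each task to a processor on which it would finish earliest.

All our results hold however ties are broken.

### 1.1 Previous Works

On $m$ identical processors, the worst-case ratio of LPT is $4/3-1/(3m)$ [6]. For uniform processors, Gonzalez, Ibarra, and Sahni [5] constructed instances with $m$ processors and ratio $\rho_m$, the positive root of $2x^m-x^{m-1}-\dots-x-2$. They proved that $\rho_2$ is tight. Mitsunobu, Suda, and Suppakitpaisarn [10] proved that $\rho_3$, $\rho_4$ and $\rho_5$ are tight.

The numbers $\rho_m$ increase to $3/2$. Dobson [3] and Friesen [4] showed that the ratio can exceed $3/2$ when $m$ is large. Kovács [9] placed the general ratio between $1.54$ and $1+\sqrt3/3$.

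Other restrictions that have been studied include a single fast processor [5,8], speeds that are powers of two [8], a bounded ratio of speeds [2], and tasks of similar size on identical processors [7].

The instance with ratio $\rho_m$ has $m$ processors, and it also has exactly $m$ different task sizes. It is therefore natural to ask which of these two quantities limits the ratio, and what the guarantee of LPT is for a workload made of many copies of a few kinds of task. We know of no earlier analysis of LPT on uniform processors with this parameter.

### 1.2 Our Contributions

Let $R_d$ be the supremum of the approximation ratio of LPT over all instances with at most $d$ task sizes. We prove the values in the last row of this table.

| $d$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $\rho_d$ | $\approx1.28$ | $\approx1.38$ | $\approx1.43$ | $\approx1.46$ | $<1.5$ |
| $R_d$ | $4/3$ | $\sqrt2$ | $\lambda_4\approx1.4678$ | $\lambda_5\approx1.4961$ | $\ge1.51$ |

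The constants $\lambda_4,\lambda_5$ are defined in Section 2.1. Thus $d$ sizes allow a strictly larger ratio than $d$ processors for $2\le d\le5$, but five sizes are not enough to reach $3/2$. The proof has three parts.

1. In Section 3, we construct instances that approach these values.
2. In Sections 4 and 5, we show that consecutive sizes $z<z'$ of a normalized counterexample to the bound $\lambda$ satisfy $z'<(z+1)/\lambda$.
3. In Section 6, we show that such a counterexample cannot exist.

The recurrence $z\mapsto(z+1)/\lambda$ comes from the instance of [5]. We also use a known method, which compares two schedules through rounded task sizes. See Chandran et al. [1], who use half-integral weights in an argument inspired by [9]. Here the rounding is adapted to the gaps between the sizes of the instance.

## 2 Preliminaries

### 2.1 Notations

Fix an instance $I$ and a run of LPT, and let $\rho_I$ be its approximation ratio. Delete all tasks assigned after a task that attains the makespan. This neither decreases $\rho_I$ nor increases the number of sizes. After scaling, the optimal makespan is $1$ and the last task has size $1$. Denote the different sizes by $1=z_1<z_2<\dots<z_d$.

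Let $T^*(p)$ be the set of tasks of processor $p$ in a fixed optimal schedule. Let $T'(p)$ be its set of tasks in the LPT schedule just before the last task is assigned. The total size of $T'(p)$ is $w'(p)$, and the total size of its tasks of size at least $z$ is $w'_{\ge z}(p)$.

Let $h(z)$ be the latest finishing time of a task of size $z$ in the LPT schedule. A size is *late* if $h(z)>1$, and *early* otherwise. For every processor $p$, the definition of LPT gives the following.

- **(P1)** $w'(p)+1\ge\rho_I\,s(p)$.
- **(P2)** If $T'(p)$ contains a task of an early size $z$, then $w'_{\ge z}(p)\le s(p)$.
- **(P3)** $w'_{\ge z}(p)+z\ge h(z)\,s(p)$ for every size $z>1$.

For $1<b\le a$ and $j\in\{1,2\}$, put
$$F_j(a,b)=2-\frac1a+\frac{j}{j+1}\Big(\frac ab-1\Big)\Big(1-\frac1b\Big).$$
This function increases in $a$. It increases in $b$ for $b\le 2a/(a+1)$, and at that point $(a/b-1)(1-1/b)$ attains its maximum $(a-1)^2/(4a)$. Define
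$$a_d(x)=\frac{3(x+x^2+\dots+x^{d-2})+2}{3x^{d-1}-2},\qquad b_d(x)=\frac{2a_d(x)+2}{3x},\qquad f_d(x)=F_2(a_d(x),b_d(x)).$$
Direct evaluation gives
$$f_4(1.4677)>1.4679,\quad f_4(1.4678)<1.46779,\quad f_5(1.4961)>1.4962,\quad f_5(1.4962)<1.4961 .$$
We may therefore choose
$$\lambda_4\in(1.4677,1.4678),\qquad \lambda_5\in(1.4961,1.4962)\qquad\text{with } f_d(\lambda_d)=\lambda_d .$$
Theorem 4 holds for any such choice, so these roots are unique. We also set $\lambda_2=4/3$ and $\lambda_3=\sqrt2$. The decimal bounds below come from substituting the endpoints of these intervals into the stated expressions and rounding in the safe direction.

### 2.2 Late Sizes and Weights

**Lemma 1.** *The size $z_d$ is early. Let $1=x_0<\dots<x_r$ with $x_r\ge z_d$, and suppose that every late size is among $x_0,\dots,x_{r-1}$. Then*
$$\rho_I\le 1+\sum_{i=1}^r\Big(1-\frac{x_{i-1}}{x_i}\Big)\le 1+r\,(1-x_r^{-1/r}).$$
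*If the late sizes are exactly $1$ and $b$, and $a\ge z_d$, then also $\rho_I\le 2-1/a+(h(b)-1)(1-1/b)$.*

*Proof.* Consider the moment just before the $k$-th task, of size $z$, is assigned. Some processor $p$ holds $\ell$ tasks at this moment but receives at least $\ell+1$ of the first $k$ tasks in the optimal schedule. Hence $(\ell+1)z\le s(p)$. Let $t(\xi)$ be the size of the task that $p$ runs at time $\xi$ in the current partial schedule. The $k$-th task finishes no later than it would on $p$, so it finishes by
$$\frac{(\ell+1)z+\sum_{t\text{ on }p}(t-z)}{s(p)}\le 1+\int\Big(1-\frac{z}{t(\xi)}\Big)d\xi. \tag{1}$$
For $z=z_d$ the integral vanishes, which proves the first claim.

Put $H_i=1+\sum_{j>i}(1-x_{j-1}/x_j)$. We show by downward induction that tasks of size $x_i$ finish by $H_i$. In (1) with $z=x_i$, we have $t(\xi)\le x_r$ for $\xi\le H_r=1$. By induction, $t(\xi)\le x_j$ for $\xi>H_{j+1}$ and $i\le j<r$. So (1) is at most
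$$1+\Big(1-\frac{x_i}{x_r}\Big)+\sum_{j=i+1}^{r-1}\Big(1-\frac{x_j}{x_{j+1}}\Big)\Big(1-\frac{x_i}{x_j}\Big)=H_i .$$
This gives $\rho_I\le H_0$, and the second inequality follows from the AM–GM inequality.

For the last claim, use (1) with $z=1$. There $t(\xi)\le a$ up to time $1$, then $t(\xi)\le b$ up to time $h(b)$, and $t(\xi)=1$ afterwards. ∎

Suppose that each size $z$ is given a positive integer *weight* $W(z)$, and extend $W$ additively to sets of tasks. We call $p$ *deficient* if $W(T^*(p))\ge W(T'(p))+1$.

**Lemma 2.** *A deficient processor exists. If $\rho_I>1$, every deficient processor has $T'(p)\ne\emptyset$.*

*Proof.* The sets $T^*(p)$ contain all tasks, while the sets $T'(p)$ miss one. A deficient processor has $s(p)\ge1$, so $w'(p)>0$ by (P1). ∎

These lemmas already give the upper bound for two sizes.

**Theorem 1.** $R_2\le4/3$.

*Proof.* If there is only one size, or if $z_2\le3/2$, apply Lemma 1. Otherwise let $W(1)=1$. Let $W(z_2)=2$ if $z_2\le9/4$, and $W(z_2)=\lceil z_2\rceil$ if $z_2>9/4$. The smaller and larger values $\delta_-\le1\le\delta_+$ of $W(z)/z$ satisfy $\delta_+/\delta_-\le4/3$. For a deficient $p$, (P1) gives
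$$\delta_-\rho_I s(p)\le W(T'(p))+1\le W(T^*(p))\le\delta_+s(p).\qquad∎$$

## 3 Lower Bounds

When LPT assigns a run of tasks of the same size $z$, a processor with current load $w$ and speed $s$ offers *slots* at the times $(w+z)/s,\ (w+2z)/s,\dots$. The tasks take the earliest slots.

**Theorem 2.** *We have $R_d\ge\lambda_d$ for $2\le d\le5$, and $R_6\ge1.51$.*

*Proof.* Let $x=\lambda_d$, or $x=1.51$ if $d=6$. Let $N$ be a large integer.

*Case 1 ($d=2,3$).* Put $z_1=1$, $z_{i+1}=(z_i+1)/x$, $a=z_d$ and $A=\lceil N/a\rceil-1$. For each $2\le i\le d$, take $A$ tasks of size $z_i$ and $A$ *slow* processors of speed $z_i$. Add $N$ unit tasks and one *fast* processor of speed $N$. The optimal makespan is at most $1$.

The tasks of size $a$ go to the fast processor, which has the only $A$ slots before time $1$. If $d=3$, the tasks of size $z_2$ then go one each to the processors of speed $z_3$. These slots are at time $z_2/z_3<1$, and all other slots are later than $1-a/N$.

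For the unit tasks, the only slow processors with a slot before time $x$ are those of speed $z_2$, and they have one each. So either the makespan is at least $x$, or the fast processor gets at least $N-A$ unit tasks. In the second case it finishes no earlier than $1+A(a-1)/N$. This tends to $2-1/a$, which equals $x$ for both values of $d$.

*Case 2 ($d=4,5,6$).* Put $z_2=b=b_d(x)$, and $z_{i+1}=(z_i+1)/x$ for $i\ge2$. By the definition of $a_d$, the last size is $z_d=a=a_d(x)$. The pairs $(a,b)$ are approximately $(1.7186,1.2348)$, $(1.7841,1.2406)$ and $(1.8234,1.2465)$. In each case
$$1<z_2<\dots<z_d<2,\qquad 2a<3b,\qquad 3xb=2a+2 .$$
Let $h=(2a+b)/(3b)$, so that $1<h<x$. Let $A=\lceil N/a\rceil-1$, and let $B$ be the largest integer with $Aa+Bb<hN$. Put $K=A+B$ and $M=3A+2B$. The instance consists of:

- $M$ tasks of size $z_i$ and $M$ slow processors of speed $z_i$, for each $3\le i\le d$;
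- $3K$ tasks of size $b$ and $K$ *medium* processors of speed $3b$;
- $N$ unit tasks and one fast processor of speed $N$.

Again the optimal makespan is at most $1$. LPT proceeds as follows.

1. For size $a$, there are exactly $2K+A=M$ slots before time $1$. Each medium processor gets two tasks, and the fast processor gets $A$.
2. For $i=d-1,\dots,3$, the tasks of size $z_i$ go one each to the processors of speed $z_{i+1}$, as in Case 1.
3. For size $b$, there are exactly $M+B=3K$ slots before time $h$. Each processor of speed $z_3$ gets one task, and the fast processor gets $B$.
4. For size $1$, no slow processor has a slot before time $x$, and each medium processor has one.

So either the makespan is at least $x$, or the fast processor gets at least $N-K$ unit tasks. In the second case it finishes no earlier than
$$1+\frac{A(a-1)+B(b-1)}{N}\ \longrightarrow\ 2-\frac1a+(h-1)\Big(1-\frac1b\Big)=f_d(x).$$
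We have $f_d(x)=x$ for $d=4,5$, and $f_6(1.51)>1.512$. ∎

## 4 Weights Adapted to Gaps

From now on, fix $d\in\{3,4,5\}$ and put
$$\lambda=\lambda_d,\qquad \tau=\frac1{\lambda-1},\qquad g(z)=\frac{z+1}{\lambda}.$$
We assume that $I$ is a *counterexample*: it is normalized as in Section 2.1, has exactly $d$ sizes, and has $\rho_I>\lambda$. By (P1), $w'(p)+1>\lambda s(p)$. In particular, $w'(p)>s(p)$ whenever $s(p)\ge\tau$.

Let $1\le q\le\lambda$ and $q\le u\le2q$. For an integer $k\ge2$, define
$$C(k)=\min\{iq+ju:\ 2i+3j=k,\ i,j\in\mathbb Z_{\ge0}\},\qquad \Lambda(k)=C(k+1)-1 .$$
Thus $C(2),C(3),C(4),C(5)$ are $q,\ u,\ 2q,\ u+q$. For $k\ge2$,
$$C(k+2)=C(k)+q\ \text{ if }u\ge\tfrac32q,\qquad C(k+3)=C(k)+u\ \text{ if }u\le\tfrac32q .$$
The function $C$ is non-decreasing and subadditive.

The *standard weight* of a size $z$ is the largest $k\ge2$ with $C(k)\le\lambda z$. Suppose that every weight $W(z)$ lies between $2$ and the standard weight. Then every deficient processor satisfies
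$$\lambda s(p)\ge C\big(W(T'(p))+1\big),\qquad\text{and hence}\qquad w'(p)>\Lambda\big(W(T'(p))\big). \tag{2}$$

We call $q\in[1,\lambda]$ *free* if no size lies in the interval $(2q-1,\ 2q/\lambda)$.

**Lemma 3.** *Let $q$ be free, $2q-1\le u\le q+1$, and $u+q\ge1+\min\{\tau,z_d\}$. Then $\Lambda(k)+\Lambda(k')\le\Lambda(k+k')$ for all $k,k'\ge2$. Moreover, every size $z$ of standard weight $k\ge3$ satisfies $z\le\Lambda(k)$.*

*Proof.* The first claim says that $C(i)+C(j)-C(i+j-1)\le1$ for $i,j\ge3$. By the recurrences, it suffices to check $i,j\in\{3,4\}$ when $u\ge3q/2$, and $i,j\in\{3,4,5\}$ when $u\le3q/2$. In each of these cases the left side equals $u-q$ or $2q-u$, and both are at most $1$.

If $k=3$, then $z<2q/\lambda$, so $z\le2q-1=\Lambda(3)$ because $q$ is free. Let $k\ge4$. If $z\ge\tau$, then $z+1\le\lambda z<C(k+1)$. If $z<\tau$, then $z+1\le u+q\le C(k+1)$. ∎

The next lemma excludes a wide gap above a small size.

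**Lemma 4.** *Let $q$ be free, $1\le c\le q$, and $c+q\ge\min\{\tau,z_d\}$. Then some size lies in $(c,g(c))$.*

*Proof.* Assume not, and use the standard weights for $u=c+1$. A size of weight $2$ is below $g(c)$, so it is at most $c=\Lambda(2)$. Lemma 3 then gives $w'(p)\le\Lambda(W(T'(p)))$ whenever $T'(p)\neq\emptyset$. This contradicts (2). ∎

A similar argument bounds the late sizes.

**Lemma 5.** *Let $q$ be free, $1\le c\le q$, and $2q+c/2\ge1+\min\{\tau,z_d\}$. Let $\theta\in(1,2)$ be a late size. Suppose that, whenever $T'(p)$ contains a task of size at least $\theta$, its tasks smaller than $\theta$ (if any) have average size at most $c$. Then $2\lambda\theta<c+2q$.*

*Proof.* Assume not, and put $u=q+c/2\le\lambda\theta$. Give weight $2$ to the sizes below $\theta$. Give the other sizes their standard weights, which are at least $3$. Let $p$ be deficient.

Suppose that $T'(p)$ has no task of size at least $\theta$. Then $s(p)<\theta<2$ by (P3), so $W(T^*(p))\le2$. This contradicts Lemma 2.

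So the tasks of size at least $\theta$ in $T'(p)$ have total weight $k\ge3$. Let $\ell$ be the number of other tasks in $T'(p)$. Since $u\le3q/2$, each difference $C(i+2)-C(i)$ equals $q$ or $2u-2q=c$. By Lemma 3,
$$w'(p)\le\Lambda(k)+\ell c\le\Lambda(k+2\ell),$$
which contradicts (2). ∎

Lemma 4 requires $c\le q$. We can go beyond this when the sizes just below the gap are early.

**Lemma 6.** *Let $d\ge4$, let $q\ge1.4$ be free, and let $1\le b\le q\le c$. Suppose that all sizes in $(b,c]$ are early. Put*
$$\kappa=1-q/c,\qquad u=\max\{c+1,\ (b+1)(1+\kappa\tau)\}.$$
*If $u\le(2\lambda-1)q$ and*
$$\kappa\big(\tau(b+1)+1-2q\big)\le q-b, \tag{3}$$
*then some size lies in $(c,u/\lambda)$.*

*Proof.* Assume not, and use the standard weights. Here $3q/2\le u\le2q$ and $c<\tau$, so $c<u/\lambda$. Hence the tasks of weight $2$ are exactly those of size at most $c$. Call them *small*, and call the others *big*.

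The *excess* of a task of size $z$ and weight $k$ is $z-qk/2$. Big tasks have the following bounds on their excess.

- If $k$ is even, then $\lambda z<qk/2+u-q\le\lambda qk/2$, so the excess is negative.
- If $k=3$, the excess is at most $q/2-1<0$, because $q$ is free.
- If $k\ge5$ is odd, then $z<(k+1)q/(2\lambda)\le(k+1)q/2-1$, since $3q\ge\tau+1$. The excess is again at most $q/2-1$.

Let $p$ be deficient, let $K=W(T'(p))$, and let $X$ be the total excess of $T'(p)$. Inequality (2) says that
$$X>u-q-1\ge0\ \text{ if $K$ is even},\qquad X>q/2-1\ \text{ if $K$ is odd}. \tag{4}$$
In both cases, the total excess $X_0$ of the small tasks must be positive. So $T'(p)$ has a task with size in $(b,c]$.

Let $B$ be the total size of the big tasks of $T'(p)$, and $E$ the total size of its tasks in $(b,c]$. Let $\ell$ be the number of its remaining tasks. By (P2), $B+E\le s(p)$. Then (P1) gives $s(p)<\tau(\ell b+1)$.

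If $\ell=0$, then $w'(p)<\tau$. Either $K=2$ and $w'(p)\le c\le\Lambda(2)$, or $K\ge4$ and $\Lambda(K)\ge u+q-1\ge2q>\tau$. Both contradict (2). So $\ell\ge1$.

Put $\eta=q-b-\kappa\tau b$. By (3), $\eta\ge\kappa(\tau+1-2q)\ge0$. Therefore
$$X_0\le\kappa E-\ell(q-b)\le\kappa(\tau-B)-\ell\eta\le\kappa(\tau-B)-\eta\le\kappa(2q-1-B).$$
Since $X_0>0$, we have $B<2q-1<2$. If $B=0$, then $K$ is even and
$$X\le\kappa\tau-\eta=(b+1)(1+\kappa\tau)-q-1\le u-q-1 .$$
If $B>0$, there is a single big task. It has weight $3$, since $B<2q/\lambda$. Then $K$ is odd and
$$X\le\kappa(2q-1-B)+B-3q/2\le q/2-1 .$$
Both conclusions contradict (4). ∎

The last lemma of this section is tight on the instances in Case 2 of Theorem 2 for $d=4,5$.

**Lemma 7.** *Suppose that the late sizes are exactly $1$ and $b=z_2$, where $1.2\le b\le1.5$. Let $a\ge z_d$ satisfy*
$$a\le2\lambda-1,\qquad a\le\lambda b,\qquad 2+3(2-\lambda)a\le4b .$$
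*Then, for some $j\in\{1,2\}$, we have $(j+1)\lambda b<ja+2$ and $\lambda<F_j(a,b)$.*

*Proof.* Take $q=\lambda$ and $u=\lambda b$, so that $5/3<u\le3q/2$. Give weight $2$ to the size $1$ and weight $3$ to all other sizes. Let $p$ be deficient and write $s=s(p)$. Suppose that $T'(p)$ has $\ell$ unit tasks and $k$ other tasks. By (2),
$$\ell+ka+1>C(2\ell+3k+1).$$

If $\ell=0$, the right side is $(k-1)u+2\lambda\ge ka+1$, which is impossible. If $\ell\ge1$, it is $ku+C(2\ell+1)$, so $\ell+1>C(2\ell+1)$. However, $C(5)=u+\lambda>3$ and $C(7)=u+2\lambda>4$. For $\ell\ge4$, we have $C(2\ell+1)\ge(2\ell+1)u/3\ge\ell+1$. Thus $\ell=1$, and (2) gives $s\ge(k+1)b$.

Let $j$ be the number of tasks in $T'(p)$ larger than $b$, and let $V\le ja$ be their total size. By (P2), $V\le s$. We have $w'(p)=V+(k-j)b+1$ and $(k-j)b\le s-(j+1)b$. So (P1) and (P3) give
$$(\lambda-1)s<V+2-(j+1)b,\qquad (h(b)-1)s\le V-jb. \tag{5}$$
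Since $b$ is late, the second inequality forces $j\ge1$. Substituting $s\ge V$ in the first gives $(j+1)b<2+(2-\lambda)ja$. This fails for $j=3$ by assumption. It also fails for larger $j$, because $b\ge a/\lambda\ge(2-\lambda)a$. Hence $j\in\{1,2\}$.

Finally, substitute $s\ge(j+1)b$ in (5). We get $(j+1)\lambda b<ja+2$ and $h(b)-1\le\frac{j}{j+1}(a/b-1)$. The last claim of Lemma 1 completes the proof. ∎

## 5 Consecutive Sizes of a Counterexample

We now show that $z_{i+1}<g(z_i)$ for all $i$. To find free values, put
$$y_0=2,\qquad y_{j+1}=\lambda y_j-1,\qquad q_j=\lambda y_j/2 .$$
For $j<d$, the number $q_j$ is free exactly when $(y_{j+1},y_j)$ contains no size. These intervals are disjoint. Hence:

$(*)$ *If $z_i\le y_{d-i+1}$, then one of $q_0,\dots,q_{d-i}$ is free.*

We have $q_0=\lambda$ and the following bounds, where $g^k$ is the $k$-th iterate of $g$.

| $d$ | $\tau$ below | $y_1,y_2,\dots$ above | $q_1,q_2,\dots$ above | $g(1),g^2(1),\dots$ below |
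|---|---|---|---|---|
| 3 | 2.415 | 1.828, 1.585, 1.24 | 1.292, 1.121 | 1.415, 1.708 |
| 4 | 2.139 | 1.935, 1.840, 1.70, 1.49 | 1.420, 1.350, 1.248 | 1.363, 1.610, 1.779 |
| 5 | 2.016 | 1.992, 1.980, 1.96, 1.93, 1.89 | 1.490, 1.481, 1.468, 1.448 | 1.337, 1.562, 1.713, 1.814 |

**Lemma 8.** *We have $z_2<g(1)$ and $z_3<g(z_2)$.*

*Proof.* By $(*)$, some $q_j$ with $j\le d-1$ is free. Take the least such $j$. Lemma 4 with $c=1$ gives $z_2<g(1)$, provided that $1+q_j\ge\min\{\tau,z_d\}$. This condition holds if $d\ge4$. For $d=3$, it holds if $z_3\le2$, and also if $j=0$, since $1+\sqrt2=\tau$.

In the remaining situation, $d=3$, $z_3>2$ and $z_2\in(y_1,2)$, so $q_1$ is free. Lemma 4 with $c=q=q_1$ gives a size in $(q_1,g(q_1))\subset(1,1.63)$. There is no such size. This proves the first inequality.

Now $(*)$ gives $j\le d-2$. Write $q=q_j$. If $z_2\le q$, Lemma 4 with $c=z_2$ gives the second inequality. Its hypothesis holds because, for $d=3$, either $j=0$ or $z_3<2$.

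Assume that $z_2>q$. By the table, $d\le4$ and $j=d-2$. So all sizes above $z_2$ lie in $(y_{d-2},2)$. If $z_2$ is late, Lemma 5 with $c=1$ gives $2\lambda z_2<1+2q<1+2z_2$. Then $z_2<\tau/2<q$, a contradiction. So $z_2$ is early.

Give weight $1$ to the sizes $1$ and $z_2$, and weight $2$ to the others. By (P1) and (P2), every processor satisfies
$$W(T'(p))+1>\big(\lambda-1+1/z_2\big)s(p)>(3\lambda/2-1)s(p)>1.12\,s(p).$$
On the other hand, $W(T^*(p))\le2s(p)/y_{d-2}<1.1\,s(p)$. This contradicts Lemma 2. ∎

The next lemma verifies the averaging hypothesis of Lemma 5.

**Lemma 9.** *Let $i\ge2$. Suppose that $z_i>\tau/2$ is early and $z_{i+1}<2$ is late. If $T'(p)$ contains a task of size at least $z_{i+1}$, then its tasks smaller than $z_{i+1}$ (if any) have average size at most $(z_{i-1}+z_i)/2$.*

*Proof.* Suppose that $T'(p)$ has $\ell\ge1$ tasks of size $z_i$, as otherwise the claim is clear. Let $B=w'_{\ge z_{i+1}}(p)$. By (P2) and (P3), $B+\ell z_i\le s(p)<B+z_{i+1}$, so $\ell=1$. Moreover, $s(p)>2z_i>\tau$, so $w'(p)>s(p)$. Hence $T'(p)$ also has a task smaller than $z_i$. ∎

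Put
$$\beta(q)=\frac{1+2q}{2\lambda},\qquad \gamma(q)=\frac{\max\{\beta(q),1.19\}+2q}{2\lambda}.$$

**Lemma 10.** *Let $d\ge4$, and let $q$ be free with $2q\ge\max\{2.4,\ \frac12+\min\{\tau,z_d\}\}$. If $z_2$ is late, then $z_2<\beta(q)$. If $z_3$ is late, then $z_3<\gamma(q)$. In particular, a late $z_3$ is below $1.457$ for $d=4$, and below $1.446$ for $d=5$.*

*Proof.* The first claim is Lemma 5 with $c=1$. For the second, apply Lemma 5 with $c=\max\{\beta(q),1.19\}\le q$. Its averaging hypothesis is immediate if $z_2$ is late or $z_2\le1.19$. Otherwise it follows from Lemma 9, since $(1+z_2)/2<1.19$. For the last claim, take a free $q_j$ with $j\le d-2$, and use $\gamma(q_j)\le\gamma(\lambda)$. ∎

**Lemma 11.** *Let $d=5$. Then $z_4<g(z_3)$. If $z_4$ is late, then $z_4<1.485$.*

*Proof.* Let $q=q_j$ be free with $j$ least. By $(*)$, $j\le2$, so $q>1.481$. If $z_3\le q$, Lemma 4 gives $z_4<g(z_3)$.

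Otherwise $z_3$ is early by Lemma 10. Apply Lemma 6 with $b=1.337$ and $c=z_3<1.562$. We have $\kappa<0.0519$ and $\tau(b+1)<4.712$. So the left side of (3) is below $0.143$, while $q-b>0.144$. Also $u<2.59<(2\lambda-1)q$.

The lemma gives $z_4<u/\lambda<y_2$. Hence $j\le1$ and $q>1.49$. The function
$$1.337+4.712\,(1-1.49/c)-c$$
increases on $[1.49,1.562]$ and is negative at $1.562$. Therefore $u=c+1$, and $z_4<g(z_3)$.

Now let $z_4$ be late, and apply Lemma 5 with $c=1.45$ and a free $q\in\{q_0,q_1\}$. The averaging hypothesis is immediate if $z_3\le1.45$. Otherwise $z_3$ is early, and it follows from Lemma 9 because $(1.337+1.562)/2<1.45$. Thus $z_4<1+0.725/\lambda<1.485$. ∎

It remains to treat the largest size.

**Theorem 3.** *Every counterexample satisfies $z_{i+1}<g(z_i)$ for $1\le i<d$.*

*Proof.* By Lemmas 8 and 11, we need only consider $d\in\{4,5\}$ and $i=d-1$. Assume that $z_d\ge g(z_{d-1})$. Let $q=q_0$ if $q_0$ is free, and $q=q_1$ otherwise. By $(*)$, $q$ is free. By Lemma 4, $z_{d-1}>q$.

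Define $q'$ by
$$2q'=\max\{z_{d-1}+1,\ \tfrac12+\min\{\tau,z_d\}\}.$$
Then $1.2\le q'\le\lambda$, $z_{d-1}\le2q'-1$, and $z_d\ge2q'/\lambda$. So $q'$ is free, and Lemma 10 applies to it.

The size $z_{d-1}$ is early. For $d=5$, this follows from Lemma 11. For $d=4$, it follows from $2q'<2.639$ and $\gamma(q')<1.33<q$.

If $z_2$ is late, then $2\lambda z_2<1+2q'$. Since $z_{d-1}<g^{d-3}(z_2)$, this implies
$$2\lambda z_2<g^{d-3}(z_2)+2\qquad\text{or}\qquad 2\lambda z_2<\tfrac32+\min\{\tau,z_d\}. \tag{6}$$
For $d=4$, (6) gives $z_2<1.24$, and it gives $z_2<1.193$ if $z_4<2$. For $d=5$, it gives $z_2<1.2239$, and hence $z_4<1.662$.

If $d=5$ and $z_3$ is late, then $z_4<g(1.446)<1.635$. So $2q'<2.635$, and $z_3<\gamma(q')<1.29$.

We apply Lemma 6 with the parameters in the following table. In every row, $z_{d-1}\le c$, all sizes in $(b,c]$ are early, and $u<2.74<(2\lambda-1)q$. In Case 2 we have $q=q_0$, because no size lies in $(y_1,2)$.

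| Case | Situation | $b$ | $c$ | $q\ge$ | left side of (3) $\le$ | $u\le$ |
|---|---|---|---|---|---|---|
| 1 | $d=4$, $z_2$ early | 1 | 1.610 | 1.42 | 0.29 | 2.610 |
| 2 | $d=4$, $z_2$ late, $z_4\ge2$ | 1.24 | 1.527 | 1.467 | 0.12 | 2.527 |
| 3 | $d=4$, $z_2$ late, $z_4<2$ | 1.193 | 1.495 | 1.42 | 0.15 | 2.495 |
| 4 | $d=5$, $z_2,z_3$ early | 1 | 1.713 | 1.49 | 0.27 | 2.713 |
| 5 | $d=5$, $z_3$ late | 1.29 | 1.531 | 1.49 | 0.08 | 2.531 |
| 6 | $d=5$, $z_2$ late, $z_3$ early | 1.224 | 1.662 | 1.49 | 0.26 | 2.689 |

Condition (3) holds in every row, so $z_d<u/\lambda$. Each case now leads to a contradiction.

*Cases 1 and 4.* Here $z_d<1.82$, and only the size $1$ is late. Lemma 1 gives $\rho_I<2-1/1.82<\lambda$.

*Case 2.* Here $z_4<1.73$, although $z_4\ge2$.

*Case 3.* Here $z_4<1.7$. Lemma 1 gives $\rho_I\le3-z_2/1.7-1/z_2<1.461<\lambda$.

*Case 5.* Here $z_5<1.7$. Lemma 1 with $r=3$ gives $\rho_I\le4-3\cdot1.7^{-1/3}<1.487<\lambda$.

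*Case 6.* Here $z_5<1.8$, so $q=q_0=\lambda$. With this value of $q$, we have $u<2.6715$, and hence $z_5<a$ for $a=1.7857$. If $z_2\le1.2$, Lemma 1 gives $\rho_I\le3-1.2/a-1/1.2<1.495<\lambda$. If $z_2>1.2$, the hypotheses of Lemma 7 hold, since $a<1.2\lambda$ and $2+3(2-\lambda)a<4.8$. That lemma gives
$$\lambda<F_2(1.7857,\,1.224)<1.496,$$
which is false. ∎

## 6 Tight Approximation Ratios for 2, 3, 4, 5 Sizes

We can now prove the main theorem.

**Theorem 4.** *On uniform processors, the worst-case ratio of LPT over instances with at most $d$ task sizes is*
$$R_2=\tfrac43,\qquad R_3=\sqrt2,\qquad R_4=\lambda_4,\qquad R_5=\lambda_5 .$$
*Moreover, $R_5<3/2<1.51\le R_6$.*

*Proof.* The lower bounds are Theorem 2, and the upper bound for $d=2$ is Theorem 1. Suppose that $d\in\{3,4,5\}$ is least with $R_d>\lambda_d$. Since $\lambda_2<\dots<\lambda_5$, there is a counterexample with exactly $d$ sizes, and Theorem 3 applies to it. The size $z_d$ is early. We distinguish cases by the largest late size.

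*Case 1 (the largest late size is $1$).* By Lemma 1, $\rho_I<2-1/g^{d-1}(1)$. This bound equals $\sqrt2$ for $d=3$, and is below $1.45$ for $d=4,5$. So $\rho_I<\lambda$.

*Case 2 (the largest late size is $z_4$).* Then $d=5$, and $z_5<g(1.485)<1.661$ by Lemma 11. Lemma 1 with $r=4$ gives $\rho_I<1.477<\lambda$.

*Case 3 (the largest late size is $z_3$).* Then $d\ge4$. By Lemma 10 and Theorem 3, $z_d<Z$, where $Z=1.675$ for $d=4$ and $Z=1.762$ for $d=5$. The number $q=(Z+1)/2$ is free, so we may apply Lemma 10 again.

For $d=4$, this gives $z_3<1.338$ and $z_4<1.6$. For $d=5$, it gives $z_3<1.344$ and $z_5<1.716$. Lemma 1 with $r=3$ then gives $\rho_I<1.44$ and $\rho_I<1.495$, respectively. Both bounds are below $\lambda$.

*Case 4 (the largest late size is $b=z_2$).* Triples of numbers below refer to $d=3,4,5$ in this order. Put $a_0=g^{d-2}(1.2)$, which is below $1.556,\ 1.703,\ 1.773$.

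If $b\le1.2$, then $z_d<a_0$. Lemma 1 gives $\rho_I\le3-1.2/a_0-1/1.2$. This is below $1.40,\ 1.463,\ 1.49$, and hence below $\lambda$.

Let $b>1.2$, and put $a=g^{d-2}(b)>z_d$. We have $b<g(1)<1.5$ and $a<g^{d-1}(1)<2\lambda-1$. The inequalities $a\le\lambda b$ and $2+3(2-\lambda)a\le4b$ hold at $b=1.2$. They persist for larger $b$, because $a$ is an affine function of $b$ with slope less than $1$.

By Lemma 7, for some $j\in\{1,2\}$ we have $\lambda<F_j(a,b)$ and $(j+1)\lambda b<ja+2$. Since $b=\lambda^{d-2}a-(1+\lambda+\dots+\lambda^{d-3})$, the second inequality says that
$$a<\frac{(j+1)(\lambda+\dots+\lambda^{d-2})+2}{(j+1)\lambda^{d-1}-j}. \tag{7}$$

If $j=1$, then $a$ is below $1.610,\ 1.737,\ 1.793$. Hence
$$F_1(a,b)\le2-\frac1a+\frac{(a-1)^2}{8a}$$
is below $1.408,\ 1.464,\ 1.487$. This contradicts $\lambda<F_1(a,b)$.

If $j=2$ and $d=3$, then $a<1.561$. So $F_2(a,b)\le2-1/a+(a-1)^2/(6a)<1.4<\lambda$, again a contradiction.

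Finally, let $j=2$ and $d\in\{4,5\}$. Then (7) says that $a<a_d(\lambda)$, and so $b<(2a+2)/(3\lambda)<b_d(\lambda)$. We also have
$$b_d(\lambda)<1.25<\frac{2a_d(\lambda)}{a_d(\lambda)+1}.$$
The monotonicity of $F_2$ now gives
$$\lambda<F_2(a,b)\le F_2\big(a_d(\lambda),b_d(\lambda)\big)=f_d(\lambda)=\lambda .$$
This is the final contradiction. ∎

## 7 Conclusion

We determined the worst-case ratio of LPT on any number of uniform processors when there are at most five task sizes, and showed that $3/2$ is first exceeded with six sizes.

The extremal instances change their form between three and four sizes. For two and three sizes, it suffices to combine a chain of slow processors, as in [5], with one fast processor. For four and five sizes, our instances also use a family of medium processors, which lets tasks of the second smallest size finish after the optimal makespan.

We have not determined $R_d$ for $d\ge6$. The lemmas of Section 4 use $\lambda<3/2$, so a matching upper bound for six sizes would need different weights.
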